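# The Price of a Long Horizon under Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

In time-homogeneous tabular MDPs with total reward in $[0,1]$, and in many classes with function approximation, the number of episodes needed to learn grows at most polylogarithmically with the horizon $H$. We determine what happens when the state is hidden. Every time-homogeneous POMDP with fixed numbers of states, actions and observations can be learned from $\exp(O(\sqrt{\log H\log\log H}))$ episodes, with no observability, mixing or reachability assumption. Conversely, for every $\zeta>0$ there is a fixed size at which $\exp((\log H)^{1/2-\zeta})$ episodes are necessary, even if only one real parameter is unknown. A long horizon therefore costs less than any power of $H$ but can cost more than any power of $\log H$, and the exponent $1/2$ is sharp.

## 1 Introduction

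Model-based Reinforcement Learning (RL) fits a transition model and plans inside it. Wang, Zhou, Lui and Sun (2024) showed that maximum likelihood with optimistic planning needs a number of episodes that is only polylogarithmic in the horizon. Their setting has time-homogeneous transitions, total reward in $[0,1]$ and a model class of small Eluder dimension. They concluded that long horizons are not the statistical bottleneck of RL.

Their analysis compares models on observed transitions. They point out that the same algorithms are used for partially observable systems, where the existing analyses are not horizon-free. We ask whether their conclusion survives when the state is hidden. To isolate the horizon, we fix the size of the POMDP and assume nothing else.

Discretizing the kernel gives an upper bound of $H^{O(S^2AO)}$ episodes for $S$ states, $A$ actions and $O$ observations. For fully observed MDPs of fixed size, a constant number of episodes suffices. Our main message is:

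> *Under partial observability, the worst-case price of the horizon is roughly $\exp(\sqrt{\log H})$.*

Our contributions are the following.

1. **Upper bound.** For every fixed size, $\exp(O(\sqrt{\log H\log\log H}))\cdot\mathrm{poly}(1/\varepsilon)$ episodes suffice to learn a model that predicts the trajectory law of every policy to within $\varepsilon$ (Theorem 1).
2. **Lower bound.** For every $\zeta>0$ there is a fixed size at which finding a $1/2$-optimal policy takes $\exp((\log H)^{1/2-\zeta})$ episodes (Theorem 4). In particular, no bound of the form $(\log H)^{f(S,A,O)}$ holds, for any function $f$.

Both bounds come from the same trade-off. Rare hidden episodes can depend on ever finer digits of the model. To conceal each digit, the environment must test the preceding digits much more often. The ratios between these frequencies multiply, and their product cannot exceed the horizon.

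## 2 Related Work

**Horizon-free RL.** Jiang and Agarwal (2018) asked whether the horizon must enter the sample complexity polynomially. For tabular MDPs, the dependence was reduced to logarithmic (Wang et al., 2020; Zhang et al., 2021) and then removed (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026). Wang et al. (2024) treat nonlinear model classes. Zhou et al. (2022) treat latent MDPs whose context is revealed after each episode. In all these settings the learner eventually sees the state.

**Learning POMDPs.** With time-dependent kernels, exponentially many episodes in $H$ can be necessary (Krishnamurthy et al., 2016). Bounds polynomial in $H$ are known under revealing conditions (Liu et al., 2022; see Chen et al., 2023, for lower bounds), with hindsight observability (Lee et al., 2023), and for latent MDPs with few contexts (Kwon et al., 2024). Theorem 1 needs no such condition and has a smaller dependence on $H$. Its dependence on the size and the accuracy is much worse.

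**Sources of the techniques.** Our decomposition of hidden paths adapts two earlier ideas. One is width reduction for branching programs (Brody and Verbin, 2010; Steinberger, 2013; Chattopadhyay et al., 2018). The other is the decomposition of nonhomogeneous Markov chains (Blackwell, 1945; Sonin, 2008). Resampling a policy according to its occupation measure goes back to Derman and Strauch (1966), and we use the barycentric spanners of Awerbuch and Kleinberg (2004). The lower bound borrows counter verification from Freivalds (1981) and Condon and Lipton (1989). Its hidden-bit challenges are in the spirit of Goldreich et al. (1991).

## 3 Preliminaries

**POMDPs.** A model is a kernel $\theta(o,s'\mid s,a)$ on $S$ hidden states, $A$ actions and $O$ observations. An episode starts in a fixed state and uses the same kernel for $H$ steps. An unknown initial distribution costs one extra state. Policies may be randomized and history-dependent.

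Let $P^\pi_\theta$ be the law of everything the learner sees under $\pi$, including its own random choices. Define
$$d_H(\theta,\theta')=\sup_\pi \mathrm{TV}(P^\pi_\theta,P^\pi_{\theta'}).$$
The supremum is attained by a deterministic policy.

**Rewards and sample complexity.** The total reward is a known $[0,1]$-valued function of the actions and observations. Let $\mathcal N_{S,A,O}(H)$ be the least number of episodes with which one algorithm finds a $1/2$-optimal policy, with probability at least $1/2$, in every such POMDP.

**Additional notation.** Constants may depend on $S,A,O$. The upper bound uses a large integer $n\ge\max\{H,1/\varepsilon\}$ and $\lambda=\log n$. We write $x\gtrsim y$ for $x\ge y/\lambda^{O(1)}$. A quantity is *negligible* if it is $n^{-\omega(1)}$, uniformly in all other choices.

Let $\Theta$ be the set of kernels whose entries are positive multiples of $n^{-3}$. Then $|\Theta|=n^{O(1)}$, and every model is within $d_H$-distance $O(n^{-2})$ of $\Theta$. For $C\subseteq\Theta$, put $\operatorname{osc}_C f=\max_C f-\min_C f$.

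## 4 Upper Bound

**Theorem 1 (Main upper bound).** For all $S,A,O$ there is a constant $c$ with the following property. For $H\ge3$ and $\varepsilon,\delta\in(0,1/2)$, an algorithm uses at most
$$\exp\big(c\sqrt{\log H\log\log H}\big)\,\varepsilon^{-c}\log(1/\delta)$$
episodes of any POMDP $\theta^\star$ and, with probability at least $1-\delta$, returns $\widehat\theta$ with $d_H(\widehat\theta,\theta^\star)\le\varepsilon$.

The algorithm maintains a version space. It can always make progress because of the following dichotomy.

**Proposition 2.** There is $\iota=\varepsilon^{O(1)}\exp(-O(\sqrt{\lambda\log\lambda}))$ such that every nonempty $\mathcal V\subseteq\Theta$ satisfies one of the following.

(a) Some subset of $\mathcal V$ has size at least $\iota|\mathcal V|$ and $d_H$-diameter at most $\varepsilon$.

(b) There are policies $\pi_0,\dots,\pi_S$ and sets $Z_0,\dots,Z_S\subseteq\mathcal V$, each of size at least $\iota|\mathcal V|$, with this property: for every $\theta'\in\Theta$ there is an index $k$ such that $\mathrm{TV}(P^{\pi_k}_\theta,P^{\pi_k}_{\theta'})\ge\iota$ for all $\theta\in Z_k$.

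**Algorithm 1 (Model elimination).**

1. Start with $\mathcal V=\Theta$ and an empty list.
2. While $\mathcal V$ is nonempty:
   - If (a) holds, list one member of the subset and remove the whole subset from $\mathcal V$.
   - Otherwise run each $\pi_k$ for $O(\iota^{-2}\log(n/\delta))$ episodes. Remove every model that mispredicts by more than $\iota/2$ the frequency of some event $\{P^{\pi_k}_{\theta}>P^{\pi_k}_{\theta'}\}$ with $\theta,\theta'\in\Theta$.
3. For each listed pair at distance more than $8\varepsilon$, take a policy and an event that witness this distance. Estimate the probability of the event to within $\varepsilon$, and discard the models that are off by more than $3\varepsilon$.
4. Return any surviving listed model.

**Corollary 3.** An optimal policy for $\widehat\theta$ is $2\varepsilon$-optimal for $\theta^\star$, for every reward function at once.

*Proof.* The value of each policy differs by at most $\varepsilon$ between the two models. ∎

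### 4.1 Proof Sketch of Theorem 1

Consider a set of multiplicatively close models. We first show that trajectory probabilities are essentially low-degree polynomials of the model. The exception occurs when the hidden path makes a long, informative run inside a group of states that forgets its past quickly (Lemma B.1). If such runs are unlikely under every policy, alternative (a) holds.

An informative run need not be visible, because the policy may make more common hidden paths imitate it. We therefore erase the policy's memory by occasionally replacing its history with another history that has a similar belief. Lemma B.2 shows that this changes occupation probabilities by at most a factor of two. The resulting experiment is called a *probe*. A model with $S$ states can imitate at most $S$ of the probe's outcomes.

Reaching the run, and recovering after the probe, may require precise knowledge of the model. We use $J$ nested levels of precision, which costs $\lambda^{O(J)}$. At some level, runs are at most $n^{O(1/J)}$ times rarer than at the previous level. There, the probe can be inserted sparsely into policies designed for other models. Balancing the two costs gives $J\approx\sqrt{\lambda/\log\lambda}$.

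## 5 Lower Bound

**Theorem 4 (Main lower bound).** For every $\zeta>0$ there are $S,A,O$ such that, for all large $H$,
$$\mathcal N_{S,A,O}(H)\ge\exp\big((\log H)^{1/2-\zeta}\big).$$
The hard models are known to the learner except for one real parameter.

**Corollary 5.**
$$\sup_{S,A,O}\ \limsup_{H\to\infty}\frac{\log\log(3+\mathcal N_{S,A,O}(H))}{\log\log H}=\frac12 .$$

The unknown parameter encodes $J$ secret bits. The environment tests bit $k$ with a statistical challenge, during which the learner must repeatedly enter bits $1,\dots,k-1$. Almost all challenges are decoys, and failing a real one is silently fatal.

Entering a false bit could expose a real challenge. However, it risks an audit of that bit, and the audit is far more likely to be real. This makes the $2^J$ secrets nearly indistinguishable at a horizon of about $\exp(J^2)$. The proof is in Appendix E.

## 6 Conclusion

Hidden state does not force a polynomial dependence on the horizon, but it does rule out a polylogarithmic one. Our results have three limitations. The exponent $1/2$ is sharp as a supremum over fixed sizes, and we do not determine it for each size. We have not optimized the dependence on $\varepsilon$ or obtained second-order bounds. Finally, Algorithm 1 is not computationally efficient.

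## A Summary of Contents in the Appendix

Appendix B proves the decomposition and splicing lemmas. Appendix C collects general tools. Appendix D proves Proposition 2 and Theorem 1. Appendix E proves Theorem 4 and can be read on its own.

## B Analysis regarding the Hidden Paths

### B.1 Conventions

Put $Q=\lceil\lambda^4\rceil$, $\xi=e^{-\lambda^2}$, and
$$K=Q^{2S^2},\quad g=\frac1{8KS},\quad \gamma=\frac gQ,\quad \beta=\frac{g^2}{Q^3},\quad M=\frac{100Q^2}{\gamma^2},\quad \mu_r=M^{-3(r+1)},\quad \eta_r=3Q\mu_r .$$

Polynomials are taken in the logarithms of the kernel entries. A function is *smooth* on $C\subseteq\Theta$ if it is negligibly close on $C$ to a polynomial of degree $\lambda^{O(1)}$. It is *$\mu$-tame* on $C$ if it vanishes there, or if it is positive and its logarithm is smooth with oscillation at most $\mu$.

We use two closure rules.

- A sum of $n^{O(1)}$ smooth functions is smooth.
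- For $\mu\le1/2$, any sum of $\mu$-tame functions is $\mu$-tame.

For the second rule, write the sum as a constant times a convex combination of terms $e^{f}$ with $|f|\le\mu$. Then truncate the series of $\exp$ and $\log$ at order $Q$.

These rules are nested only a bounded number of times. Hence one space $\mathcal P$, of all polynomials up to some degree $\lambda^{O(1)}$, serves throughout. Its dimension is $D=\lambda^{O(1)}$.

### B.2 Decomposing a trajectory

Fix sets $C_S\supseteq\dots\supseteq C_0\ni\theta_0$ such that every kernel entry is $\mu_S$-tame on $C_S$. Fix a deterministic policy with horizon at most $H$.

A *node* is an observation history. A *path* consists of the observations and the hidden states. Let $P_0$ be the law of the path under $\theta_0$ from a uniform initial state. Then $P_0(s\mid v)\ge n^{-3}$ at every node $v$. A *particle* from $(v,s)$ is a sample of the earlier hidden states under $P_0$, given $v$ and the current state $s$. It is a Markov chain running backward in time.

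For $r=S,\dots,0$ we cut time into *$r$-blocks*, whose endpoints are determined by the observations so far. We also define *violations*. Each violation occupies a time interval and depends on no hidden state outside it. A path is *clean* on an interval that contains none of its violations.

The $S$-blocks are the single steps, and they are all *complete*. Given the $r$-blocks for some $r\ge1$, we build the $(r-1)$-blocks one after another.

**Phases.** Suppose the new block starts at node $u$. At an $r$-block endpoint $v$, let $V_v(s,\cdot)$ be the sub-probability law of the state at $u$ of a particle from $(v,s)$. The particle is required to be clean on every $r$-block and every finished phase in between.

A map $\kappa$ from states to $[r]$ is *valid* at $v$ if, for each $i\in[r]$, some $s$ has $V_v(s,\kappa^{-1}(i))\ge5/6$. Go through all maps in a fixed order. Skip a map that is invalid at the current node. Otherwise use it to start a *phase of rank $r$*, during which *core $i$* at $v$ is
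$$\{s:V_v(s,\kappa^{-1}(i))>2/3\}.$$

The phase is made of *windows* of $Q$ consecutive $r$-blocks. A window is *regular* if it has $Q$ complete blocks and $\kappa$ is valid at its end. The phase finishes with its first irregular window, or when it *closes* as defined below. The $(r-1)$-block is *complete* if all maps have been treated before the horizon. Otherwise it ends at the horizon.

**Labels.** Let $y$ be the observations in a regular window that starts at $v$. A path that is clean on this window has *provisional label* $i$ if, at the window's block endpoints, it visits core $i$ and no other core. Put
$$W^i_\theta(s,s')=\frac{P_0(s\mid v)\;P_\theta(y,\text{ provisional label }i,\text{ end state }s'\mid v,s)}{P_0(y,s'\mid v)} .$$
For $\theta=\theta_0$ this is a probability for a particle started at $s'$.

Let $(\bar s,\bar s')$ locate the largest entry of $W^i_{\theta_0}$. Keep the rows with $W^i_{\theta_0}(s,\bar s')\ge\xi$ and the columns with $W^i_{\theta_0}(\bar s,s')\ge\xi$. A path has *label* $i$ if it has provisional label $i$ and both its end states are kept. All other clean paths have label $0$, as do all clean paths in irregular windows.

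Let $a^i_\theta(y,s)$ be the probability of $y$ with label $i$, starting from $s$. Let $b^i_\theta(y)$ be the law of the end state given $y$, label $i$ and start $\bar s$. For consecutive windows $y^-,y$ of a phase, define
$$p^i_\theta(y\mid y^-)=\langle b^i_\theta(y^-),a^i_\theta(y,\cdot)\rangle,\qquad f^i_y(\theta)=\log p^i_\theta(y\mid y^-),\qquad X^i_y=(\operatorname{osc}_{C_{r-1}}f^i_y)^2 .$$
Set $f^i_y=0$ if $p^i_\theta=0$ or if $y$ is the first window. The phase closes as soon as $\sum_yX^i_y\ge M\eta_r^2$ for some $i$. The least such $i$ is called *responsible*.

**Violations.** A *segment* is a window with label $0$, or a maximal sequence of windows with the same nonzero label. There are four kinds of violation.

- **(V1)** A phase closes, and the path has the responsible label in all its windows. We call this a *run*.
- **(V2)** Some consecutive labelled windows of a phase form more than $Q$ segments.
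- **(V3)** Consecutive windows $y_1,\dots,y_t$ of a phase have label $i\ge1$, and $\operatorname{osc}_{C_{r-1}}\sum_{k=2}^tf^i_{y_k}>QM\eta_r$.
- **(V4)** The path is clean on each of $Q$ consecutive complete $0$-blocks.

**Lemma B.1 (Decomposition).**

(a) Start $r+1$ independent particles from any states at the end of a complete $r$-block. With probability $\Omega(1)$, one of them is not clean on the block, or two coincide at its start.

(b) Fix a node $u$, a state at $u$ and a later node $v$. Consider the $\theta$-probability of reaching $v$ in a given state and being clean on $[u,v]$. Consider also the $\theta$-probability of reaching $v$ with the first violation in $[u,v]$ ending at $v$. Both are $\frac12$-tame on $C_0$. If $[u,v]$ lies in an $r$-block, both are $\mu_r$-tame on $C_r$.

(c) In a phase of rank $r$, for $\theta\in C_r$, the probability of $(y,\text{label }i,s')$ from $s$ is $a^i_\theta(y,s)\,b^i_\theta(y)(s')$, up to a negligible relative error. The functions $a^i$, $b^i$, $p^i$ and $1-\sum_yp^i(y\mid y^-)$ are $\eta_r$-tame on $C_r$. The nonzero entries of $b^i_{\theta_0}$ are at least $\xi n^{-3}$.

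(d) At the end $v$ of a regular window, every $i\in[r]$ satisfies
$$\nu_i(v):=P_0(\text{label }i\text{ in all windows of the phase so far}\mid v)\ge n^{-3}/3 .$$
Violations (V2)–(V4) have negligible $P_0$-probability.

*Proof.* We use downward induction on $r$. For $r=S$, (a) is the pigeonhole principle.

*Proof of (b).* Tile $[u,v]$ by its last step and by the maximal blocks and windows that lie in $[u,v]$ and end before $v$. For each $r'\ge1$, the tiles include at most $2Q$ of the $r'$-blocks, and windows from at most $2S^S$ phases of rank $r'$.

Each event in (b) is a disjoint union of elementary events. An elementary event requires all tiles to be clean, and prescribes the labels of the window tiles and the states at the ends of block tiles and segments. By (V2), each phase contributes at most $Q$ segments. By (V4), there are at most $Q$ tiles that are $0$-blocks.

By (c), a rank-$r'$ segment with nonzero label has probability $a\cdot\prod p\cdot b$, up to negligible relative error. By (V3), this is $2QM\eta_{r'}$-tame on $C_{r'-1}$. The other tiles are covered by induction. If $[u,v]$ lies in an $r$-block, only ranks $r'>r$ occur, so each product has logarithmic oscillation $O(Q^2M\eta_{r+1})\le\mu_r$. In general the oscillation is $O(Q\mu_0)\le\frac12$. Summing the products proves (b).

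*Proof of (c).* Consider a particle from the end of a regular window. Let $Y^i$ be the value of $V(\cdot,\kappa^{-1}(i))$ along it, set to zero once it meets an unclean block. Back to the start of the phase, $Y^i$ is a martingale in $[0,1]$.

If $Y^i$ starts at $5/6$ or more, Doob's inequality shows that the particle stays clean and in core $i$ with probability at least $1/2$. Call a particle with such a start a *guard* for $i$. Validity provides a guard for every $i$.

By (a), any $r+1$ independent particles stay clean and distinct throughout the window with probability $e^{-\Omega(Q)}$. Adding independent guards, we find that each of the following also has probability $e^{-\Omega(Q)}$:

- one particle is clean and visits no core;
- two particles are clean, avoid all cores other than $i$, and never meet.

By Cauchy–Binet, the second bound controls the $2\times2$ minors of the matrix of clean paths that avoid the other cores. By the first bound, that matrix is within $e^{-\Omega(Q)}$ of $W^i_{\theta_0}$. By (b), passing to $\theta\in C_r$ changes these bounds by a constant factor. So all $2\times2$ minors of $W^i_\theta$ are $e^{-\Omega(Q)}\ll\xi^3$.

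The minors through $(\bar s,\bar s')$ now show two things. The discarded entries are $O(\xi)$, and the kept submatrix has rank one up to negligible relative error. Tameness follows from (b) and the closure rules. For the last function in (c), note that $1-\sum_yp^i$ is a sum of probabilities of reaching a violation or another label. The lower bound on $b^i_{\theta_0}$ follows from the rule for keeping columns.

*Proof of (d).* A guard has label $i$ in every window with probability at least $\frac12-O(n\xi)\ge\frac13$. This gives the bound on $\nu_i$.

For (V2), regular windows in which the path visits no core or has a discarded end state are negligible. Apart from these, having more than $Q$ segments forces $\Omega(Q)$ passages between cores. Each passage is an upcrossing of $[\frac13,\frac23]$ by some $Y^i$, so Lemma C.1 applies.

For (V3), fix $\theta\in C_{r-1}$ and write $\eta=\eta_r$ and $x_y=p^i_\theta/p^i_{\theta_0}-1$. Then $|x_y|\le2\sqrt{X^i_y}\le2\eta$. Tameness of $1-\sum_y p^i$ gives
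$$\sum_yp^i_{\theta_0}(y\mid y^-)\Big(1\pm\frac{x_y}{4\eta}\Big)\le1 .$$
So $\prod(1\pm x_y/4\eta)$, set to zero when the label changes, is a supermartingale up to a total factor $1+o(1)$. Except with probability $O(e^{-Q})$, all partial sums therefore satisfy $|\sum x_y|\le4\eta Q+\sum x_y^2/(4\eta)$. Within a phase $\sum X^i_y\le(M+1)\eta^2$, so $|\sum(f^i_y(\theta)-f^i_y(\theta_0))|=O(M\eta)$. A union bound over $\theta$ and the starting time handles (V3).

Part (a) with $r=0$ handles (V4).

*Proof of (a) for $r-1$.* Between phase endpoints, $V$ is multiplied by substochastic matrices, so an invalid map stays invalid. A phase that closes also invalidates its map, because (V1) removes probability at least $1/3$ from every guard for the responsible label. Thus no map is valid at the end of a complete block.

Suppose that $r$ particles were clean and distinct at the start of the block with probability above $1-c$. Their rows of $V$ would have masses above $1-c$ and pairwise inner products below $c$. Assign each state to the row that is largest there. Each row then gives its own part mass at least $1-c-S^2\sqrt c$. For a small constant $c$, this is a valid map, a contradiction. ∎

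### B.3 Splicing

Consider a finite forest of depth at most $n$. Its nodes have weights $\omega_v>0$ and carry at most $K$ colors. A random walk starts at a root, with total probability at most one, and moves down the forest. At each node it has a state $s$ and a label $i\in\{0,\dots,S\}$. Its next move depends only on the node and the state, and terminates the walk with probability at least $1/n$. Let $z_v(s,i)$ be the probability that the walk visits $(v,s,i)$.

In the *spliced walk*, each move is preceded with probability $\beta$ by a *splice*. A splice replaces the node by a node of the same color, drawn in proportion to $\omega$. It leaves the state and the label unchanged.

**Lemma B.2 (Splicing).** Suppose every triple (color, $s$, $i$) is *ordinary*, *exceptional* or *tiny*. The ordinary triples are those whose label lies in a fixed subset of $[S]$. Assume the following.

1. Tiny triples have negligible total occupation. Except with negligible probability, the walk makes at most $Q$ visits to exceptional triples.
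2. For a triple that is not tiny, $z_v(s,i)/\omega_v$ varies by at most a factor of $3$ within its color.
3. For an ordinary label $i$, the ratio $\sum_sz_v(s,i)/\omega_v$ varies by a factor $1+O(\gamma)$ within a color. Given the node, the label $i$ and the earlier history, the law of $s$ is proportional to $z_v(\cdot,i)$ up to a factor $1+O(\gamma)$.

Then the expected numbers of arrivals and departures of the spliced walk lie between $z/2$ and $2z$, up to a negligible total error.

*Proof.* A subscript $B$ denotes a sum over the nodes of color $B$. We first study a capped version of the spliced walk, with expected arrivals $y$. At a splice, it is discarded with a probability chosen so that the retained occupation is $I_B=\min\{y_B,12z_B\}$, or $I_B=0$ for tiny triples. Such probabilities exist because $I\mapsto\min\{y_B,12z_B\}$ is monotone and so has a fixed point.

Along the original walk, when the $t$-th position is $(v,s,i)$ with color $B$, define
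$$\psi_t=\frac{\omega_vI_B(s,i)}{\omega_B\,z_v(s,i)},\qquad \rho_0=1,\qquad\rho_{t+1}=(1-\beta)\rho_t+\beta\psi_t .$$
These numbers lie in $[0,36]$. By induction on depth, the capped arrivals and departures at $(v,s,i)$ are the integrals of $\rho_t$ and $\rho_{t+1}$ over the event of being there.

For ordinary $i$, put $\bar\psi_{B,i}=\sum_sI_B(s,i)/\sum_sz_B(s,i)$. There are at most $KS$ such numbers, so some interval $[c-g,c+g]\subset[1,2]$ contains none of them. Let $h_t$ be the indicator that the $t$-th position is ordinary with $\bar\psi>c$. Since $I_B\le y_B$,
$$\mathbb E\sum_th_t(\rho_{t+1}-\rho_t)\le0.\tag{1}$$

Let $\ell(x)=1/(1+e^{-Q(x-c)/g})$, and let $L$ be its antiderivative vanishing at $-\infty$. Put
$$\ell_t=\ell(\rho_t),\qquad w_t=\ell_t(1-\ell_t),\qquad \Delta_t=h_t(\rho_{t+1}-\rho_t)-L(\rho_{t+1})+L(\rho_t).$$
Both $\ell_0$ and $L(1)$ are negligible. By (1), $\mathbb E\sum_t\Delta_t$ is at most a negligible quantity.

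At an ordinary position, condition on everything so far except the current state. By assumption 3, $\psi_t$ has mean $(1+O(\gamma))\bar\psi$. Taylor's formula bounds the conditional mean of $\Delta_t$ from below by
$$\beta(h_t-\ell_t)\big((1+O(\gamma))\bar\psi-\rho_t\big)-O(\beta^2Q/g)\,w_t\ \ge\ \beta gw_t/8-\text{negligible}.$$
To check the last inequality, suppose $h_t=1$. If $\rho_t\le c+g/2$, the first term is at least $\beta gw_t/4$. Otherwise $1-\ell_t\le e^{-Q/2}$, and all terms are negligible. The case $h_t=0$ is symmetric.

At any other position, $\Delta_t\ge-O(\beta\ell_t)$. Each step raises $\ell_t$ by $O(\beta Qw_t/g)$. So on a walk with at most $Q$ non-ordinary positions, $\ell^*=\max_t\ell_t$ satisfies
$$\ell^*\le2\ell_0+O(\beta Q/g)\sum_{t\text{ ordinary}}w_t .$$
Combining these bounds,
$$\mathbb E\sum_t\Delta_t\ge\big(\Omega(g^2/Q)-O(\beta Q)\big)\,\mathbb E\ell^*-\text{negligible}.$$
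Since $\beta Q=g^2/Q^2$, the expectation $\mathbb E\ell^*$ is negligible. Hence $\rho_t\le2$ for all $t$, except with negligible probability.

It follows that the cap discards negligible probability. So the capped and uncapped occupations differ negligibly, and (1) is an equality up to negligible error for any set of colors and labels. Repeating the argument for $-\rho_t$, with a gap in $[\frac12,1]$, gives $\rho_t\ge\frac12$ except with negligible probability. ∎

## C Other Supporting Lemmas

**Lemma C.1 (Dubins, 1962).** A nonnegative supermartingale upcrosses $[x,y]$ at least $k$ times with probability at most $(x/y)^k$.

**Lemma C.2 (Warren, 1968; Pollack and Roy, 1993).** For fixed $d$, any $m$ real polynomials of degree at most $k$ in $d$ variables have $O((mk)^d)$ sign patterns in $\{-,0,+\}^m$.

**Lemma C.3 (Freidlin and Wentzell, 1984, Chapter 6, §3).** Suppose two finite absorbing Markov chains have the same $k$ non-absorbing states, and their off-diagonal transition probabilities agree up to a factor $\Gamma$. Then their absorption probabilities agree up to a factor $\Gamma^{2k}$.

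This holds because an absorption probability is a ratio of two sums of products of $k$ off-diagonal entries.

**Lemma C.4 (Shrinking).** For $0<p<1$, every $C\subseteq\Theta$ has a subset $C'$ of relative size $(p/\lambda)^{O(1)}$ such that $\operatorname{osc}_{C'}F\le p\operatorname{osc}_CF$ for all $F\in\mathcal P$.

*Proof.* Among the evaluation functionals at points of $C$, choose a basis of maximal determinant, at points $\theta_k$. By Cramer's rule, $F=\sum_kF(\theta_k)L_k$ on $C$, where $L_k\in\mathcal P$, $|L_k|\le1$ and $\sum_kL_k=1$. Cut the range of each $L_k$ into intervals of length $p/D$. Take the largest resulting cell and apply Lemma C.2. ∎

**Lemma C.5 (Flows).** Let $\Phi$ be a nonnegative flow on $k$ states that include $x_0$, $*$ and a sink $\dagger$. Suppose that $\Phi$ has a unit source at $x_0$ and is otherwise balanced off $\dagger$, up to total error $\epsilon$. Suppose also that every set containing $*$ but not $\dagger$ has outflow at least $p$. Then the chain with transitions proportional to $\Phi$ reaches $*$ from $x_0$ with probability at least $(p/k^2-\epsilon)/2$.

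*Proof.* Let $h(x)$ be the probability of reaching $*$ from $x$. Summing the increments of $2h-h^2$ along the flow, and using harmonicity, gives
$$\sum_{x,y}\Phi(x,y)(h(y)-h(x))^2\le2h(x_0)+\epsilon.$$
The values of $h$ leave a gap of length at least $1/k$ in $[0,1]$. Flow at least $p$ crosses this gap. ∎

## D Detailed Proofs for the Upper Bound in Section 4

If $H<Q^2$, a grid of mesh $\varepsilon/H$ on the logarithms of the kernel entries gives Proposition 2(a). So assume $H\ge Q^2$, and put
$$J=1+\big\lceil\sqrt{\lambda/\log\lambda}\,\big\rceil,\qquad N=(Sn)^{1/(J-1)},\qquad H'=\lceil H/Q\rceil,\qquad p=\varepsilon/Q^3 .$$

A *chain* is a sequence $C^0\supseteq\dots\supseteq C^{SJ}=Z\ne\emptyset$ such that all kernel entries are $\mu_S$-tame on $C^0$. Fix $\theta_0\in Z$. For a given policy, *stage* $j\in[J]$ is the decomposition of Section B.2 with $C_r=C^{Sj-r}$.

### D.1 Either a small set or a run

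**Lemma D.1.** At least one of the following holds.

(i) $Z$ has a subset of relative size $(\varepsilon/\lambda)^{O(1)}$ and diameter at most $\varepsilon$.

(ii) There is a state $s^\circ$ with two properties. An *approach policy* of at most $SH'$ steps ends in $s^\circ$ with probability at least $p^S$ under every $\theta\in Z$. From $s^\circ$, a deterministic policy $\pi$ of horizon at most $H'$ has a stage-$J$ violation with $\theta_0$-probability above $p$.

*Proof.* Call a state *quiet* if no such $\pi$ exists from it. Draw an edge $s\to s'$ if some policy of horizon at most $H'$ leads from $s$ to $s'$ with $\theta_0$-probability at least $Qp$. By Lemma B.1(b), an edge leaving a quiet state is traversed with probability at least $p$ under every $\theta\in Z$. So if a non-quiet state is reachable from the initial state, a shortest route to one gives (ii).

Otherwise, shrink $Z$ by the factor $p$ using Lemma C.4. Start from a quiet state and run for at most $H'$ steps. By Lemma B.1(b), any two remaining models give joint laws of the observations and the final state that are within $O(p)$. They leave the reachable set with probability $O(Qp)$. Coupling over $Q$ such periods bounds their distance by $O(Q^2p)\le\varepsilon$. ∎

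In case (ii) we now construct a *host* and a *probe*. For the analysis, an independent *clock* rings after each step with probability $1/H'$, and a ring counts as failure. All kernels and occupation probabilities below require that the clock has not rung. Over $H'$ steps, this loses a factor of at most $4$.

The *scale* of $x\ge0$ is $\lfloor\log_2(x+\xi^2)\rfloor$. Numbers up to $n^{O(1)}$ have at most $Q$ different scales.

### D.2 The host

**Choosing a stage.** Follow $\pi$ from $s^\circ$ under $\theta_0$. By Lemma B.1(d), the first stage-$J$ violation is a run with probability at least $p/2$. On such a path, let $E_j$ count the stage-$j$ runs up to that time. Then $E_J\ge1$ and $E_1\le Sn$. So some $j\ge2$ has $E_j\ge1$ and $E_{j-1}\le NE_j$.

Fix $j$ and a power of two $m$ such that, with probability $\gtrsim p$, both $m\le E_j<2m$ and $E_{j-1}\le2Nm$. Put $\varphi=1/(8Nm)$. We say that the path *dies* in three situations:

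- when the clock rings;
- just after a stage-$J$ violation;
- with probability $\varphi$, just after each run of stage $j-1$ or $j$.

Independently *select* each stage-$j$ run with probability $1/m$. Then, with probability $\gtrsim p$, the path is alive at the end of a selected run.

**Stretches.** Take a stage-$j$ phase of rank $r$ that starts at $u$, and a label $i\ge1$. Write $\eta=\eta_r$. At the end $v$ of a regular window, and for each state $\sigma$, put
$$x^\sigma_v(s,l)=\frac{P_{\theta_0}(v,\text{ all windows clean, last label }l,\text{ state }s\mid u,\sigma)}{P_0(v\mid u)} .$$
The *slow coordinates* of $v$ are the numbers $\nu_l(v)$ and $\xi+\sum_sx^\sigma_v(s,l)/\nu_l(v)$, for $l\in[r]$ and all $\sigma$. The *color* of $v$ lists the scales of all $x^\sigma_v(s,0)$ and of all entries of the vectors $b^l_{\theta_0}$ of the last window. There are at most $K$ colors.

Starting from the end of the first window, cut the phase into *stretches*. A stretch begins at its *root*. It ends at the first window end at which one of the following happens:

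- the phase finishes;
- a slow coordinate has changed by a factor $1+\gamma$;
- the values $X^i$ of its windows add up to at least $10\eta^2$.

In the last case the stretch is *rich*, provided the path has label $i$ throughout it.

Few stretches are ended by slow coordinates. Each $\nu_l$ is a supermartingale, and it lies in $[n^{-3}/3,1]$ at these nodes. By Lemma C.1 on a geometric grid, it ends $O(\lambda Q/\gamma^2)$ stretches, except with negligible probability. The other coordinates lie in $[\xi,4n^6]$ and are nondecreasing up to negligible error. Indeed, by Lemma B.1(c), each window multiplies numerator and denominator by the same factor, and the numerator may also gain paths from other labels. So at most $M/100$ stretches are ended by slow coordinates.

Each stretch contributes at most $11\eta^2$ to $\sum X^i$. Therefore, outside a negligible event, a run with label $i$ has at most $M$ stretches, of which at least $M/20$ are rich.

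Call a root *promising* if, given label $i$ in the window ending there, its stretch is rich with $\theta_0$-probability at least $1/Q$. By Lemma B.1(c), the earlier hidden history affects this probability negligibly. Since $2^M(2/Q)^{M/20}$ is negligible, runs without a promising root are negligible.

A *pair* consists of two consecutive windows whose three endpoints lie in a stretch, before its end. Its color is the color of its first node, and its *value* is the $X^i$ of its second window. The pairs of a rich stretch have total value at least $8\eta^2$. So each promising root has a color $B^*$ such that
$$\Pr\big[\text{label }i\text{ throughout, and pairs of color }B^*\text{ have total value}\ge\eta^2/K\big]\ge\frac1{QK}.\tag{2}$$

**Gates and legs.** To a run we attach the following data:

- its rank $r$ and its label $i$;
- the scales of $\Pr[\text{alive at }u\text{ in state }\sigma]/P_0(u)$ at the start $u$ of its phase;
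- for its first promising root, the color, the slow coordinates up to a factor $1+\gamma$, and $B^*$.

There are $\lambda^{O(1)}$ possibilities. Fix data such that, with probability $\gtrsim p$, the path is alive at the end of a selected run with these data.

A *gate* is the start of a stage-$j$ phase of rank $r$ that has the fixed scales. If the first promising root of that phase has the fixed data, *mark* all window ends in its stretch except the last.

Give a node $v$ at time $t$ the weight $\omega_v\propto P_0(v)(1-1/H')^t$, normalized so that the gates have total weight one. A *leg* draws a gate from $\omega$ and executes $\pi$, as if that gate were the history, until the next gate. The kernel does not depend on time, so a leg can be executed at any moment.

The gates have total $P_0$-probability $\gtrsim p$. Hence events that are negligible under $P_0$ remain negligible in a leg, from any starting state.

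We define a kernel $\Psi$ by running a leg from state $\sigma$ under $\theta_0$. To decide deaths, supply a hidden past drawn conditionally on being alive at the gate in state $\sigma$. If this is impossible, the path dies at once. The outcome is:

- $*$, if the path is alive at the end of a selected run with the fixed data in the first phase;
- otherwise $\sigma'$, if the path reaches the next gate alive in state $\sigma'$;
- otherwise $\dagger$.

Put $e(\sigma)=\Psi(\sigma,*)+\Psi(\sigma,\dagger)$. The clock gives $e(\sigma)\ge1/H'$, so $e$ absorbs negligible errors.

Now weight the gates by $\Pr[\text{alive at }u\text{ in }\sigma]+\xi^2P_0(u)$ instead of $\omega_u$. The resulting flows differ negligibly from the expected transition counts of the original path, with $*$ inserted as an intermediate stop. Lemma C.5 applies to these flows. The two weightings are proportional up to a constant factor, so Lemma C.3 gives:
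$$\text{started from the living path's first gate, the chain }\Psi\text{ reaches }*\text{ with probability}\gtrsim p.\tag{3}$$

If we ignore all deaths except the clock, a leg from $\sigma$ satisfies
$$\begin{aligned}\Pr[\text{it ends in }\sigma']&\le\Psi(\sigma,\sigma')+e(\sigma),\\ \Pr[\text{it reaches no gate, or contains a violation of stage }j-1\text{ or }j]&=O(e(\sigma)/\varphi).\end{aligned}\tag{4}$$
In the same process, let $R(\sigma,s)$ be the probability of reaching a marked root in state $s$. Let $b$ be the vector $b^i_{\theta_0}$ at one marked root.

The *host* consists of the approach policy, $\pi$, the gates, the marks, $\omega$ and $\varphi$. It *serves* the set $Z$. Its *type* lists the scales of $\varphi$ and of the entries of $\Psi,e,R,b$. There are $\lambda^{O(1)}$ types.

### D.3 The probe

The *probe* draws a marked root in proportion to $\omega$ and executes $\pi$ from there. At each marked node it splices with probability $\beta$, as in Section B.3. Once it *exits* to an unmarked window end, it follows $\pi$ to the next gate.

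The probe has the same type as the host. Its *domain* is the set $C=C_r$ of stage $j$. Let $C'=C_{r-1}$ be the next set of the chain.

**Lemma D.2.**

(a) For $\theta\in C$, the probe's kernel from initial to final state dominates a substochastic matrix $T_\theta$ such that
$$(RT_\theta)(\sigma,\sigma')=O\big(\Psi(\sigma,\sigma')+e(\sigma)/\varphi\big),\qquad \big(R(\mathbf 1-T_\theta\mathbf 1)\big)(\sigma)=O(e(\sigma)/\varphi).$$

(b) The probe has a polynomial $F\in\mathcal P$ with $\operatorname{osc}_{C'}F\ge\varpi$, where $\varpi=\lambda^{-O(1)}$ does not depend on the chain. Suppose $Z_0,\dots,Z_S\subseteq C$ have $F$-values pairwise more than $Q^2$ apart. Then one execution of the probe has observable events $\mathcal E_0,\dots,\mathcal E_S$ such that:

- if $\theta\in Z_k$ and the initial state has law $b$, then $\mathcal E_k$ has probability $\gtrsim1$;
- for each $\theta'\in\Theta$, some $\mathcal E_k$ has probability at most $2^{-Q}$ from every initial state, even without the clock.

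*Proof.* **Changing the model.** Before the exit, declare failure at an unclean window, at a ring, or after $Q/\beta$ windows without a splice. The last cause has negligible probability.

Observed at its splices, the pair (color, state) is a Markov chain with at most $(K+1)S$ non-absorbing states, including the initial ones. Failure and the exit positions are absorbing. By Lemma B.1, the entries of this chain vary over $C$ by a factor $\exp(O(Q\eta/\beta))$. Since $KSQ\eta/\beta=o(1)$, Lemma C.3 shows that its absorption probabilities vary over $C$ by a factor of at most $2$. The same is true if labels other than $i$ also count as failure.

**Part (a).** After the exit, declare failure at a ring, at the horizon of $\pi$, or at a stage-$(j-1)$ violation lying after the exit. Let $T_\theta$ be the kernel of the executions that do not fail. The set $C$ is contained in the last set of stage $j-1$. So by Lemma B.1(b) and the previous paragraph, it suffices to treat $\theta=\theta_0$.

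Fix $\sigma$ and let $z_v=\omega_vx^\sigma_v$ on the marked nodes. By (4), $R(\sigma,\cdot)$ is the sum of $z_v$ over marked roots and labels, plus a remainder of mass $O(e(\sigma)/\varphi)$. Redrawing the root turns the first part into a measure that is at most $3z$, up to negligible error.

The measure $z$ satisfies the assumptions of Lemma B.2, with this classification.

- A label $l\ge1$ is ordinary if its slow coordinate for $\sigma$ is at least $4\xi$ in the fixed data. Otherwise it is tiny.
- Label $0$ is tiny where the color forces $x^\sigma_v(s,0)\le200\xi^2$. Elsewhere it is exceptional.

Assumption 1 follows from the bound on (V2). Assumptions 2 and 3 follow from the colors, the slow coordinates and Lemma B.1(c).

So the exit measure and the failure probability of the probe are at most a constant times those of the unspliced leg, up to negligible error. Part (a) now follows from (4).

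**Part (b): the polynomial.** Stop the walk at the exit or at its first label other than $i$. Start it at a marked root drawn in proportion to $\omega_v\nu_i(v)$, with a state drawn from that root's $b^i_{\theta_0}$. Up to constant factors, this is the start of the probe with initial law $b$. Lemma B.2 applies with the single label $i$.

After a splice of color $B^*$, *record* the next two windows if they form a pair with no splice between them. A recorded pair with label $i$ and value $X$ gives a *hit* with probability $X/\eta^2$.

First let the splices leave the node unchanged. By (2), a hit then has probability $\gtrsim1$. By Lemma B.2, the true flows between consecutive splices are at least a constant times these flows, up to negligible error. Lemma C.5 gives a hit probability $\gtrsim1$ under $\theta_0$. By the change-of-model argument, there is $h\gtrsim1$ such that the hit probability is at least $h$ under every $\theta\in C$.

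Let $\mathbb E^*$ denote expectation under $\theta_0$ over the two windows that follow a $B^*$-splice, with the state drawn from the new node's $b^i_{\theta_0}$. It is restricted to recorded pairs with label $i$. Under any $\theta\in C$, the conditional law after each $B^*$-splice is within a factor $4$ of this one. Put
$$q=\frac{h\eta^2}{8\,\mathbb E^*X}\le n^{O(1)}.$$
The first $q$ splices of color $B^*$ give a hit with probability at most $h/2$. Hence, with probability at least $h/2$, the walk makes more than $q$ such splices.

Let $f$ be the function $f^i$ of the second window of the pair. Expand its polynomial approximation as $\sum_{l\le D}U_lF_l$, with $F_l\in\mathcal P$ and with $U_l$ orthonormal under $\mathbb E^*$. Up to negligible errors,
$$\mathbb E^*(f(\theta)-f(\theta'))^2=\sum_l(F_l(\theta)-F_l(\theta'))^2,\qquad \mathbb E^*X\le D^2\max_l(\operatorname{osc}_{C'}F_l)^2 .$$
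Take $F=\sqrt q\,F_l$ for the maximizing $l$. Then $\operatorname{osc}_{C'}F\gtrsim1$. For $\theta,\theta'$ in different sets $Z_k$,
$$q\,\mathbb E^*(f(\theta)-f(\theta'))^2\ge Q^4/2.\tag{5}$$
In particular, $q\ge Q^4/2$.

**Part (b): the events.** Group the $B^*$-splices into *rounds* of $\lfloor q/2Q\rfloor$ consecutive splices. Score each $\theta\in\bigcup_kZ_k$ by summing $f(\theta)$ over the pairs recorded in the round. The set containing the top scorer *wins* the round. Let $\mathcal E_k$ be the event that the first $Q$ rounds finish before the exit and are all won by $Z_k$.

Let $\theta\in Z_k$ be the true model, let $\theta'$ lie in another set, and put $x=f(\theta')-f(\theta)$. By Lemma B.1(c), the product $\prod\frac{1+e^x}2$, set to zero when the walk stops, is a supermartingale up to a total factor $1+o(1)$. Also $\log\frac{1+e^x}2\ge\frac x2+\frac{x^2}{10}$ for $|x|\le1$. Hence, in a round that finishes with label $i$,
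$$\tfrac12\sum x\le Q-\tfrac1{10}\sum x^2,$$
except with negligible probability. By (5) and the Chernoff bound for adapted sums, $\sum x^2=\Omega(Q^3)$, again except with negligible probability. So $\theta$ outscores every such $\theta'$ in all $Q$ rounds. This proves the first property.

Under any $\theta'\in\Theta$, each round starts at a freshly drawn node. Its law therefore depends only on the hidden state at that moment. For each state, at most one set wins with probability above $1/2$. There are $S+1$ sets and $S$ states, so some set wins with probability at most $1/2$ from every state. This proves the second property. ∎

### D.4 Combining a host with a probe

**Lemma D.3.** Take a host and a probe of the same type, possibly from different chains, and sets $Z_k$ as in Lemma D.2(b). There is a policy with the following property. Under every $\theta\in Z_k$ served by the host, some execution of the probe produces $\mathcal E_k$ within $H$ steps with probability $\gtrsim p^{S+1}/N$.

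*Proof.* Run the host's approach policy, then its policy $\pi$ up to the first gate, and then its legs one after another. Whenever a leg reaches a marked root, abandon the leg with probability $\varphi$ and execute the probe instead.

Count a leg as failed if the clock rings, if the host's part reaches its horizon or contains a stage-$J$ violation, or if the probe fails. We use Lemma B.1(b), Lemma D.2(a) and the equality of types. They show that the kernel $\widetilde\Psi$ of the legs that do not fail satisfies
$$\tfrac14\Psi(\sigma,\sigma')\le\widetilde\Psi(\sigma,\sigma')=O\big(\Psi(\sigma,\sigma')+e(\sigma)\big),\qquad 1-\sum_{\sigma'}\widetilde\Psi(\sigma,\sigma')=O(e(\sigma)).$$
Here the factor $\varphi$ has cancelled the factor $1/\varphi$ in Lemma D.2(a).

By declaring further failures at random, we can make the off-diagonal entries $\Theta(\Psi(\sigma,\sigma'))$ and the failure probabilities $\Theta(e(\sigma))$. Apply Lemma C.3, with a separate absorbing state for each $\sigma$. The expected number $G(\sigma)$ of legs started in $\sigma$ is then at least a constant times the corresponding number for $\Psi$. Given arrival at $s^\circ$, (3) yields
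$$\sum_\sigma G(\sigma)\Psi(\sigma,*)\gtrsim p.$$

Under $\theta_0$, with probability at least $m\Psi(\sigma,*)$, a leg from $\sigma$ reaches a marked root with last label $i$ and with no stage-$J$ violation before the last window. The state at the root then has a law comparable to $b$. By Lemma B.1, both facts hold under $\theta$ up to constant factors. So the leg produces $\mathcal E_k$ with probability
$$\gtrsim\varphi m\,\Psi(\sigma,*)=\Psi(\sigma,*)/(8N).$$

Thin these successes so that their probability is exactly $\Psi(\sigma,*)/(N\lambda^{O(1)})$, which is at most $e(\sigma)$. Their expected number is $\gtrsim p/N$. After any success, the expected number of further successes is $O(1)$. Hence a success has probability $\gtrsim p/N$.

Finally, the approach policy succeeds with probability at least $p^S$ and takes at most $H/2$ steps. The clock rings within another $H/2$ steps, except with negligible probability. ∎

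### D.5 Proof of Proposition 2

Suppose that (b) fails for $\mathcal V$. The value of $\iota$ is fixed at the end. We consider all hosts and probes that arise from all chains in $\mathcal V$. There are finitely many of them.

**Each probe polynomial is concentrated.** Let $F$ belong to a probe with type $\tau$ and domain $C$. Put $t_0=-\infty$. Successively let $t_k'$ be the least number such that a single host of type $\tau$ serves at least $\iota|\mathcal V|$ models of $C$ with $F\in(t_{k-1},t'_k]$. Then put $t_k=t_k'+Q^2$.

If this succeeded $S+1$ times, Lemmas D.2(b) and D.3 would give (b), provided $\iota\le p^{S+1}/(N\lambda^{O(1)})$. Indeed, under each $\theta'$, one of the events $\mathcal E_k$ has probability at most $H2^{-Q}$ over a whole episode.

So there is a union $I_F$ of at most $S$ intervals of length $Q^2$ with this property: every host of type $\tau$ serves fewer than $(S+1)\iota|\mathcal V|$ models of $C$ with $F\notin I_F$.

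**Building a chain.** By pigeonhole, choose $C^0\subseteq\mathcal V$ of relative size $\lambda^{-O(1)}$ on which all kernel entries are $\mu_S$-tame.

Given $C^l$, consider for each type the polynomials of the probes with that type and with domain $C^l$. Choose among them a basis of their span with maximal determinant. Each of these polynomials is then a combination of at most $D$ basis elements, with coefficients in $[-1,1]$.

For every basis element $F$ of every type, cut $I_F$ into intervals of length $\varpi/(2D)$. By Lemma C.2, all the endpoints together split $C^l$ into $\lambda^{O(1)}$ cells. Let $C^{l+1}$ be the largest cell. The last set $Z$ has size at least $\lambda^{-O(J)}|\mathcal V|$, whatever the value of $\iota$.

**Conclusion.** Choose $\iota=\varepsilon^{O(1)}\lambda^{-O(J)}/N$ small enough for the condition above and for $|Z|>D(S+1)\iota|\mathcal V|$. We also require that case (i) of Lemma D.1 gives a set of size at least $\iota|\mathcal V|$. Then case (i) implies (a).

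In case (ii), we obtain a host that serves $Z$. We also obtain a probe of the same type, with some domain $C^l$, whose polynomial has $\operatorname{osc}_{C^{l+1}}F\ge\varpi$.

By the size of $Z$, some $\theta\in Z$ satisfies $F'(\theta)\in I_{F'}$ for every basis element $F'$ of this type and domain. Since $\theta\in C^{l+1}$, each such $F'$ oscillates by at most $\varpi/(2D)$ on $C^{l+1}$. Hence $\operatorname{osc}_{C^{l+1}}F\le\varpi/2$, a contradiction.

Finally, $\lambda^{O(J)}N=\exp(O(\sqrt{\lambda\log\lambda}))$. ∎

### D.6 Proof of Theorem 1

Take $n=\lceil H\varepsilon^{-c}\rceil$ for a large constant $c$, so that $\iota\ge1/n$. Some $\theta^\circ\in\Theta$ is within $\iota/8$ of $\theta^\star$. By Hoeffding's inequality, with probability $1-\delta$, all frequencies in step 2 are accurate to $\iota/8$ and all those in step 3 are accurate to $\varepsilon$.

On this event, no test removes $\theta^\circ$. In case (b), applying Proposition 2 with $\theta'=\theta^\circ$ shows that some $Z_k$ is removed entirely. So each iteration removes a fraction $\iota$ of $\mathcal V$, and there are $O(\lambda/\iota)$ iterations.

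The model $\theta^\circ$ leaves $\mathcal V$ inside a set of diameter at most $\varepsilon$. Hence some listed model is within $2\varepsilon$ of $\theta^\star$. That model survives step 3, and every survivor is within $8\varepsilon$ of it. The output is therefore within $10\varepsilon$ of $\theta^\star$.

The algorithm uses $(\lambda/\iota)^{O(1)}\log(1/\delta)$ episodes. Since $\sqrt{\lambda\log\lambda}=O(\sqrt{\log H\log\log H}+\log(1/\varepsilon))$, rescaling $\varepsilon$ finishes the proof. ∎

## E Detailed Proofs for the Lower Bound in Section 5

The notation in this appendix is independent of Appendices B–D. Fix a positive integer $a$. Constants may depend on $a$.

Let $R$ be the largest integer with $(2R+1)R(R+1)^{2a}\le\log H$. Put
$$J=(R+1)^a,\qquad G=H^{1/(2R+1)}\ge e^{RJ^2},\qquad T=J^3,\qquad\beta=J^{-4},\qquad w=\tfrac12(1-\beta)\beta^{J-1},$$
$$\alpha=\frac{w^2}{4JT},\qquad\rho=\alpha^2,\qquad\eta=G^{-R-1/2},\qquad\chi=\eta\rho^{J+1}.$$
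Note that $\rho^{-J-1}=\exp(O(J^2\log J))=G^{o(1)}$.

We prove that $\Omega(2^J)$ episodes are needed. Since $J=\Omega((\log H)^{a/(2a+2)})$, taking $a$ large proves Theorem 4.

For a bit string $x$, let $\mathrm{val}(x)=\sum_jx_j(1-\beta)\beta^{j-1}$. The secret is $z\in\{0,1\}^J$. The only unknown parameter of the model is $\mathrm{val}(z)$.

### E.1 The environment

The learner is secretly *alive* or *dead*. It starts alive, and death is permanent. An episode is a sequence of sessions.

**Session.** If the learner is alive, the session is secretly *armed* with probability $\eta$. The learner picks a bit $b$, and test $(J,b)$ begins. The session ends when a test ends with a guess. Then, with probability $\chi$, the process stops and pays a visible reward $1$ if the learner is alive. Otherwise a new session begins.

**Test $(k,b)$.** The environment secretly draws $c\in\{\pm1\}$ and $e\in\{-1,0,1\}$ uniformly. In an armed session, the test is secretly *real* with probability $\rho^k$. Then the following steps repeat.

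1. The learner enters bits $x_1,\dots,x_{k-1}$. After each $x_j$, an *audit* is announced with probability $\alpha$. An audit abandons the current test and begins test $(j,x_j)$.
2. A random bit is shown. If the test is not real, its mean is $\frac12+ew$. If the test is real, its mean is
$$\tfrac12+\tfrac c2\,\beta^{J-k}\big(\mathrm{val}(z)-\mathrm{val}(x_1,\dots,x_{k-1},1-b)\big).$$
3. A *tick* is announced with probability $w^2$. After $T$ ticks the learner must guess $c$. A wrong guess in a real test kills it.

An entered bit $x_j$ is *false* if $x_j\neq z_j$. In a real test with no false bits, the mean in step 2 is within $2\beta w$ of $\frac12+e^*w$. Here $e^*=c(2b-1)$ if $b=z_k$, and $e^*=0$ otherwise.

**Constant hidden memory.** The probability $\rho^k$ is produced by $k$ hidden coin tosses. A bit of mean $\mathrm{val}(x)$ is produced by copying the first entered digit at which a hidden coin of bias $1-\beta$ succeeds, with default value $0$.

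To produce the real output, choose uniformly between the complement of that bit and a bit of mean $\mathrm{val}(z)$. Then, $J-k$ times, replace the result by a fair bit with probability $1-\beta$. Finally, flip it if $c=-1$.

Everything else is a public program whose integer registers are bounded by $J^3$. Write these registers in base $R+1$. The program then needs a finite control and $O(a)$ counters with values in $\{0,\dots,R\}$. The counters support increments, decrements and tests for $0$ and $R$. One pass through steps 1–3 takes $J^{O(1)}$ program steps. All counters start each session at $0$.

**Removing the counters.** The counters are not stored. Before each program step, the learner *declares* each counter by entering a string of ones and zeros, followed by an end symbol. A truthful declaration of value $v$ has $v$ ones and $\bar v=R-v$ zeros. The tests for $0$ and $R$ check whether ones or zeros are absent. The first declaration in a session may contain only zeros.

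After each one or zero, the attempt is publicly cancelled with probability $1-1/G$, and the learner must start that declaration again.

Suppose $(v',\bar v')$ is declared after $(v,\bar v)$, when the counter should have changed by $d\in\{-1,0,1\}$. Three independent hidden checks kill the learner with probabilities
$$G^{-v'-\bar v'-1},\qquad G^{-v'-\bar v+d-1},\qquad G^{-\bar v'-v-d-1}.$$
The first declaration in a session gets only the first check. The checks use a constant number of hidden bits, each of which survives each relevant symbol with probability $1/G$.

For truthful declarations, each of the three probabilities is $G^{-R-1}$. The first untruthful declaration in a session either has more than $R$ symbols, or kills with probability at least $G^{-R}$.

The result is a time-homogeneous POMDP whose size depends only on $a$.

**Lemma E.1.** For every $z$, the optimal value is $1-o(1)$.

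*Proof.* Choose $b=z_J$, enter true bits, declare truthfully, and guess $c$ from the sign of the empirical bias. Every test then has $b=z_k$. It shows at least $T/(2w^2)$ bits before a guess, except with probability $e^{-\Omega(T)}$. So a real test is failed with probability $e^{-\Omega(T)}$. The expected number of real tests is at most $\rho^{-J-1}=e^{o(T)}$.

The expected number of declarations before the stop is $G^{o(1)}/\chi=G^{R+1/2+o(1)}$. So the checks kill with probability $o(1)$. A declaration takes $O(RG^R)$ steps in expectation. Hence the expected time to stop is $G^{2R+1/2+o(1)}=o(H)$. ∎

### E.2 One episode reveals almost nothing

Let $P_z$ be the law of the observations. Let $P_\emptyset$ be their law when no session is armed and no reward is paid. It does not depend on $z$.

**Lemma E.2.** For every policy, $2^{-J}\sum_z\mathrm{TV}(P_z,P_\emptyset)=O(2^{-J})$.

*Proof.* We may assume that the policy is deterministic.

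**Spoiled sessions.** A session is *spoiled* at its first untruthful declaration, or when the horizon interrupts it. There are at most $H$ attempts at declarations. An attempt with more than $R$ symbols survives with probability at most $G^{-R-1}$. Any other first untruthful declaration kills with probability at least $G^{-R}$. Therefore
$$\mathbb E[\text{number of spoiled sessions begun alive}]\le2G^R+2.\tag{6}$$

**Leaks.** An armed session *leaks* as soon as one of the following happens:

- the session is spoiled;
- a false bit is entered in a real test;
- the likelihood ratio of the bits shown in a real test, against mean $\frac12+e^*w$, leaves $[\frac12,2]$.

The third cause has probability $e^{-\Omega(T)}$ per test, under either of the two laws being compared. Indeed, a test shows at most $2T/w^2$ bits except with that probability. The squared differences of the means then sum to at most $8T\beta^2=8J^{-5}$, and Azuma's inequality applies.

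Define a modified environment $P'_z$ that never pays a reward. After a leak, it continues any real test as a non-real test with $e=e^*$, and it starts no further real test in that session. Bound (6) also holds for $P'_z$. By coupling,
$$\mathrm{TV}(P_z,P_z')\le P'_z(\text{leak})+P'_z(\text{stop while alive}).\tag{7}$$

**The modified environment is nearly invisible.** Fix the history before a session. Let $U$ be the law of that session if it is not armed. Under $P'_z$, the transcript law of a real test is at most $3$ times the law of a non-real test with $e=e^*$. So it is at most $9$ times the law of a non-real test.

A session has at most $J$ tests, because their levels decrease. Hence an armed session has density at most $9^J$ with respect to $U$. Each session therefore contributes at most $\eta^29^J$ to the KL divergence. The expected number of sessions is at most $1/\chi$. By Pinsker's inequality,
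$$\mathrm{TV}(P'_z,P_\emptyset)\le\sqrt{\eta\,9^J\rho^{-J-1}}\le2^{-J}.\tag{8}$$

**Death is much likelier than a leak.** Under $U$, let $\sigma$ be the probability that the session is spoiled. Counting only what happens before it is spoiled, define:

- $r_k$, the probability that test $(k,1-z_k)$ begins;
- $q_k$, the probability that a false bit is entered in a test of level $k$;
- $d_k$, the probability that test $(k,1-z_k)$ reaches its guess with $e=0$ and no false bit.

A false bit triggers an audit with probability $\alpha$. With probability at least $\frac13\cdot\frac34$, a test has $e=0$ and its coins produce no audit before $T$ ticks. Hence
$$q_k\le\alpha^{-1}\sum_{j<k}(r_j+\sigma),\qquad r_k\le4(d_k+q_k+\sigma).\tag{9}$$

Define
$$\Delta=\sigma+e^{-\Omega(T)}+P'_z(\text{death in this session}\mid\text{armed}).$$
In a real test $(k,1-z_k)$ with no false bits, both signs $c$ give laws within a factor $2$ of the law for $e=0$, outside an event of probability $e^{-\Omega(T)}$. Any guess is wrong for one of the two signs. With probability at least $1/2$, no earlier test in the session is real. Therefore $\rho^kd_k=O(\Delta)$.

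Put $u_k=\rho^k(r_k+q_k+\sigma)$. By (9) and $\rho=\alpha^2$,
$$\rho^kq_k\le\alpha J\max_ju_j,\qquad u_k\le O(\Delta)+5\alpha J\max_ju_j .$$
It follows that
$$u_k=O(\Delta),\qquad\rho^kq_k=O(\alpha J\Delta).\tag{10}$$

Now sum over the sessions begun alive, under $P'_z$. The learner dies at most once. By (6), $\eta\,\mathbb E\sum\sigma=O(G^{-1/2})$. Also $\eta e^{-\Omega(T)}/\chi=e^{-\Omega(T)}$. Thus
$$\eta\,\mathbb E\sum\Delta\le2.\tag{11}$$

An armed session leaks with probability at most $9^J(\sum_k\rho^kq_k+\sigma)+e^{-\Omega(T)}$. By (10) and (11),
$$P'_z(\text{leak})=O\big(9^J(\alpha J^2+G^{-1/2})\big)+e^{-\Omega(T)}\le2^{-J}.$$

**Surviving requires guessing $z$.** Say that a session *proposes* $z$ if, with $U$-probability above $1/2$, its first pass through step 1 is completed unspoiled with $(x_1,\dots,x_{J-1},b)=z$. This depends only on the earlier observations. A session proposes at most one string.

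If a session does not propose $z$, then $r_J+q_J+\sigma\ge\frac12-J\alpha$. By (10), $\Delta=\Omega(\rho^J)$. By (11), the expected number of such sessions begun alive is $O(1/(\eta\rho^J))$. So the probability of stopping alive after one of them is $O(\rho)$.

The events "the stopping session proposes $z$" are observable and disjoint for different $z$. By (8), their $P'_z$-probabilities average to at most $2\cdot2^{-J}$. Combining these estimates with (7) and (8) proves the lemma. ∎

### E.3 Proof of Theorem 4

Suppose an algorithm uses $K$ episodes. Append one more episode that runs its output policy. Replace $P_z$ by $P_\emptyset$ one episode at a time. Under $P_\emptyset$, the policies chosen by the algorithm do not depend on $z$. So Lemma E.2 bounds the total variation distance, averaged over $z$, by $O((K+1)2^{-J})$.

No reward is paid under $P_\emptyset$. Hence the value of the output policy, averaged over $z$, is $O((K+1)2^{-J})$.

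By Lemma E.1, an algorithm that returns a $1/2$-optimal policy with probability at least $1/2$ has expected output value at least $1/5$ for every $z$. Therefore $K=\Omega(2^J)$. ∎
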